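\documentclass[3p]{elsarticle}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Nest}{\textsc{Nest}}
\newcommand{\Split}{\textsc{Split}}

\begin{document}

\begin{frontmatter}

\title{The Deterministic Competitive Ratio of Online Packet Scheduling\\ with Laminar Windows Is $\sqrt{2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the \emph{bounded-delay model} of buffer management. Packets with values and deadlines arrive over time, one packet can be sent per step, and an online algorithm tries to maximize the value that it sends in time. The best deterministic competitive ratio is the golden ratio $\phi \approx 1.618$, and it remains $\phi$ when deadlines are \emph{agreeable}, that is, when a later arrival never expires earlier. We settle the opposite case, in which any two packets have nested or disjoint time windows. For these \emph{laminar} instances, with arbitrary values, window lengths and nesting depth, we give a deterministic $\sqrt{2}$-competitive algorithm. A known two-step example shows that no deterministic algorithm does better. Our algorithm uses memory. For the subclass of \emph{anti-agreeable} deadlines, in which all windows are nested, we give a memoryless $1$-competitive algorithm.
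\end{abstract}

\end{frontmatter}


\section{Model Description}

In the \emph{bounded-delay model}~\cite{Hajek01, KesselmanLMPSS04}, time consists of steps $1, 2, \ldots$, and an instance is a finite set of packets. A packet $p$ has a release time $r_p$, a deadline $d_p \ge r_p$, and a value $v_p > 0$. Its \emph{window} is the set of steps $[r_p, d_p] = \{r_p, \ldots, d_p\}$. A \emph{schedule} assigns some of the packets to distinct steps in their windows, and gains the total value of these packets. An online algorithm first learns of $p$ at the beginning of step $r_p$. From then on, $p$ is \emph{pending} until it is sent or its deadline has passed. An algorithm is \emph{$c$-competitive} for a class of instances if, on each of them, the gain of an optimal schedule is at most $c$ times its own gain. It is \emph{memoryless} if its decision in a step depends only on the pending packets.

The optimal deterministic ratio for general instances is $\phi = (1 + \sqrt{5})/2$. The lower bound was found in~\cite{Hajek01, AndelmanMZ03, ChinF03}, and the matching algorithm by Vesel\'y, Chrobak, Je\.z and Sgall~\cite{VeselyCJS19}. Li~\cite{Li11} examined how order relations among release times, deadlines and values affect the performance of one particular algorithm, MG. We ask what the relation between release times and deadlines means for the \emph{best} algorithm. Three settings are relevant, and none of them restricts the values.
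\begin{itemize}
\item \emph{Agreeable deadline} setting. If $r_p < r_q$, then $d_p \le d_q$.

\item \emph{Anti-agreeable deadline} setting. If $r_p < r_q$, then $d_p \ge d_q$. This contains the class of the same name in~\cite{Li11}, where the inequality is also required when $r_p = r_q$.

\item \emph{Laminar} setting. If $r_p < r_q \le d_p$, then $d_p \ge d_q$. Equivalently, any two windows are nested or disjoint.
\end{itemize}
The agreeable condition holds automatically for disjoint windows, so it only restricts windows that overlap. Reversing it on exactly these pairs gives the laminar setting. Reversing it on all pairs gives the much smaller anti-agreeable setting. Agreeable and laminar instances are also the two standard structured cases in online machine minimization~\cite{ChenMS15}.

Agreeable deadlines do not help a deterministic algorithm: the lower bound $\phi$ uses only such instances, and it is attained by MG~\cite{LiSS05}. For anti-agreeable deadlines, Li~\cite{Li11} reports the ratio $2$ for MG. To our knowledge, the best bounds available for the laminar setting were the general ones, namely $\phi$ for deterministic algorithms~\cite{VeselyCJS19} and $e/(e-1) \approx 1.582$ for randomized algorithms~\cite{ChinCFJST06}. Tight deterministic ratios strictly between $1$ and $\phi$ are known for some classes with windows of at most two steps~\cite{ChrobakJST07, GenaltiAP26}.

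Our main result is a deterministic $\sqrt{2}$-competitive algorithm, \Nest, for all laminar instances (Theorem~\ref{theorem:ub}). It matches a lower bound of Kesselman et al.~\cite{KesselmanLMPSS04}, whose instance is laminar (Theorem~\ref{theorem:lb}). Thus every deterministic lower bound above $\sqrt{2}$ needs windows that cross. Without crossings, long windows, deep nesting and many values are no harder than two steps and two values. We also show that anti-agreeable instances can be scheduled online with no loss at all (Theorem~\ref{theorem:anti}). Table~\ref{tbl:result} collects the ratios. We do not determine the randomized ratio of the laminar setting, or whether a memoryless algorithm can reach $\sqrt{2}$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
models & upper bounds & lower bounds & notes \\ \hline \hline
general & $\phi$~\cite{VeselyCJS19} & $\phi$~\cite{Hajek01, AndelmanMZ03, ChinF03} & -- \\ \hline
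agreeable deadline & $\phi$~\cite{LiSS05} & $\phi$~\cite{Hajek01, AndelmanMZ03, ChinF03} & -- \\ \hline
laminar & $\sqrt{2}$ (Theorem~\ref{theorem:ub}) & $\sqrt{2}$~\cite{KesselmanLMPSS04} & The algorithm uses memory. \\ \hline
anti-agreeable deadline & $1$ (Theorem~\ref{theorem:anti}) & $1$ & The algorithm is memoryless. \\ \hline
\end{tabular}
\caption{Competitive ratios. The lower bounds hold for all deterministic online algorithms.}
\label{tbl:result}
\end{table}

Section~\ref{sec:nest} describes \Nest. Section~\ref{sec:analysis} proves the three theorems.


\section{Algorithm \Nest}
\label{sec:nest}

We fix the constants
\[
c = \sqrt{2}, \qquad \delta = c - 1, \qquad \gamma = 1 - 1/c,
\qquad \text{which satisfy} \qquad
c\gamma = \delta, \qquad 2\gamma = c\delta = 1 - \delta.
\]

To motivate the algorithm, consider a packet $h$ of value $1$ that has two steps left and competes with an expiring packet of value $v < 1$. Sending $h$ risks the ratio $1 + v$. Sending the expiring packet risks the ratio $2/(1 + v)$, because a second packet of value $1$ may arrive for the last step. The two risks are equal at $v = \delta$. In the first step, $h$ should therefore be represented by a \emph{proxy} of value $\delta$, and it should be sent if the proxy beats the other packet.

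\Nest\ applies this idea recursively. When a shorter window opens inside a longer one, the packets of the longer window hand a list of proxies to the shorter window. By laminarity, no packet with a later deadline arrives until the shorter window closes, so the shorter window can be treated as a separate problem. A proxy cannot be treated exactly like a packet, however. If it loses, the adversary may have gained more than the proxy's value. For this reason we use two kinds of items, \emph{cold} and \emph{hot}. A cold item with no competitors is discounted by the factor $\delta$ when it is handed down, and a hot one only by the factor $1/c$.

The value of a proxy also depends on an item that is saved when the proxy wins. Rating a packet together with such a replacement is an idea of Englert and Westermann~\cite{EnglertW07}, and it is central in~\cite{VeselyCJS19}.

\subsection{Items and lists}

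An \emph{item} $x$ has a value $v_x \ge 0$ and is either cold or hot. It is a packet, a \emph{dummy} of value $0$, or a \emph{proxy} that stands for another item. Packets and dummies are cold. To \emph{play} a packet is to send it. To play a dummy is to stay idle. To play a proxy is to play, in the same step, the item for which it stands.

A \emph{list} $P$ is a nonempty finite set of items. Its \emph{floor} is $\sigma(P) = \min_{x \in P} v_x$. For $x \in P$, let $u_x = v_x - \sigma(P)$ and define
\begin{equation}
w^+_x = \begin{cases} 2\gamma u_x & \text{if $x$ is cold,} \\ u_x & \text{if $x$ is hot,} \end{cases}
\qquad \qquad
w^-_x = \begin{cases} 2\gamma u_x & \text{if $x$ is cold,} \\ \gamma u_x & \text{if $x$ is hot.} \end{cases}
\label{eq:w}
\end{equation}
For both kinds of items,
\begin{equation}
w^-_x = u_x - w^+_x / c \qquad \text{and} \qquad \gamma u_x \le w^-_x \le w^+_x \le u_x.
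\label{eq:wfacts}
\end{equation}

Algorithm~\ref{alg:split} takes a list of $m + k$ items, where $m, k \ge 1$, and returns a list of $m$ proxies. Ties are broken by an arbitrary fixed rule throughout the paper.

\begin{algorithm}
\caption{\Split\ ($P, \ m, \ k$)}
\label{alg:split}
\begin{algorithmic}[1]
\STATE Call the $k$ items of $P$ with the largest $w^-_x$ \emph{reserved}, and the other $m$ items \emph{unreserved}.
\STATE Let the \emph{key} of $x$ be $\kappa_x = w^+_x$ if $x$ is reserved, and $\kappa_x = u_x$ otherwise. Call the $m$ items with the largest keys \emph{offered}.
\STATE Give each offered reserved item $x$ its own \emph{partner} $x^*$, an unreserved item that is not offered.
\STATE For each offered unreserved item $x$, create a proxy $x'$ with the same value and kind as $x$.
\STATE For each offered reserved item $x$, create a hot proxy $x'$ of value $\sigma(P) + w^+_x / c + \gamma u_{x^*}$.
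\STATE Return the list of these $m$ proxies.
\end{algorithmic}
\end{algorithm}

There are $m$ offered items and $m$ unreserved items. Hence the offered reserved items are exactly as many as the unreserved items that are not offered, and line~3 is a bijection between these two sets.

\subsection{The recursion}

A \emph{call} $\Nest(t, D, P)$ controls the steps $[t, D]$ and receives a list $P$ of exactly $D - t + 1$ items. It is described in Algorithm~\ref{alg:nest}. Whenever a step $t$ begins and no call is running, we start a \emph{root call}. Its last step $D$ is the largest deadline of a packet released at $t$, or $t$ if there is no such packet. Its list consists of dummies.

\begin{algorithm}
\caption{\Nest\ ($t, \ D, \ P$)}
\label{alg:nest}
\begin{algorithmic}[1]
\STATE For each packet $p$ with window exactly $[t, D]$, in turn, \emph{insert} $p$: if $v_p > \sigma(P)$, replace a least valuable item of $P$ by $p$; otherwise, drop $p$.
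\IF{$t = D$}
\STATE play the only item of $P$.
\ELSE
\STATE Let $D'$ be the largest deadline smaller than $D$ of a packet released at $t$, or $t$ if there is none.
\STATE Let $Q = \Split(P, \ D' - t + 1, \ D - D')$, and run $\Nest(t, D', Q)$.
\STATE Let $Z$ consist of the $D - D'$ most valuable items of $P$ that have not been played.
\STATE Run $\Nest(D' + 1, D, Z)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Let $J(t, D)$ denote the set of packets whose windows are contained in $[t, D]$. The next lemma is the only place where laminarity is used.

\begin{lemma}
\Nest\ is an online algorithm and produces a valid schedule. On a laminar instance, every packet belongs to $J(t, D)$ for exactly one root call. Moreover, for every call with $t < D$, the set $J(t, D)$ is the disjoint union of $J(t, D')$, $J(D' + 1, D)$, and the set of packets with window $[t, D]$.
\label{lemma:valid}
\end{lemma}

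\begin{proof}
Lines 1 and 5 are executed in step $t$ and inspect only packets released at $t$. Each step is controlled by exactly one call with $t = D$, so at most one packet is sent in it. At most $D' - t + 1$ items of $P$ are played in line~6, so $Z$ exists. An item has at most one proxy in $Q$, and it enters $Z$ only if it has not been played. By induction, no item is played twice. A packet inserted by a call on $[t, D]$ can only be played during this call, that is, in its window.

Suppose that $[t, E]$ is a single step or the window of some packet. By laminarity, every packet $q$ with $t < r_q \le E$ has $d_q \le E$. Take $E = D$ for a root call. Together with the choice of $D$, this shows that every packet released in $[t, D]$ belongs to $J(t, D)$. The root calls partition the steps, which proves the second statement.

For the third, let $q \in J(t, D)$ have a window other than $[t, D]$. If $r_q = t$, then $d_q \le D'$ by the choice of $D'$. If $t < r_q \le D'$, then $d_q \le D'$ by the observation above with $E = D'$. Otherwise, $q \in J(D' + 1, D)$.
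\end{proof}


\section{Analysis}
\label{sec:analysis}

\subsection{The laminar setting: the upper bound}

\begin{theorem}
\Nest\ is $\sqrt{2}$-competitive for the laminar setting.
\label{theorem:ub}
\end{theorem}

We credit the adversary with each packet that it sends at the moment when the packet arrives. The adversary then owes one step to this packet. We define a potential $\Phi(P, b)$, which is a lead that the adversary can be granted when the list is $P$ and $b$ steps are owed. As in~\cite{VeselyCJS19}, it includes a fixed fraction of the value that the algorithm holds. Two of its ingredients are chosen in hindsight and are not known to the algorithm: a rate for each item, and a threshold $\lambda$.

Fix a laminar instance and the complete run of \Nest\ on it. The \emph{rate} of an item $x$ is
\[
\theta_x = \begin{cases}
2\gamma & \text{if $x$ is cold,} \\
\gamma & \text{if $x$ is hot and is played at some time in the run,} \\
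1 & \text{if $x$ is hot and is never played.}
\end{cases}
\]
A proxy and the item for which it stands are different items, and each has its own rate. For a real number $\lambda$, let
\[
f_\lambda(v) = c v - \max\{v, \lambda\}.
\]
The function $f_\lambda$ is increasing, with slope at least $\delta$. We have $f_\lambda(v) \le \delta v$, with equality when $v \ge \lambda$.

\begin{definition}[Potential]
For a list $P$ with floor $\sigma$ and an integer $b$ with $0 \le b \le |P|$, let
\[
\Phi(P, b) = \max_{\substack{\lambda \ge \sigma \\ X \subseteq P, \ |X| \le b}}
\left\{ \sum_{x \in P} f_\lambda(v_x) + \sum_{x \in X} \bigl(\sigma + \theta_x (v_x - \sigma)\bigr) + (b - |X|) \, \lambda \right\}.
\]
\end{definition}

The maximum exists because, for $b \le |P|$, the expression does not increase once $\lambda$ exceeds all values in $P$.

\begin{lemma}
Let $P$ be a list with floor $\sigma \ge 0$, and let $0 \le b \le |P|$.
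\begin{enumerate}
\item[(a)] Subtracting a number $a$ from all values, with the rates unchanged, decreases $\Phi(P, b)$ by $a (\delta |P| + b)$.
\item[(b)] For every $\lambda \ge 0$ and every $X \subseteq P$ with $|X| \le b$,
\[
\Phi(P, b) \ge \sum_{x \in P} f_\lambda(v_x) + \sum_{x \in X} \theta_x v_x + (b - |X|) \max\{\lambda, \sigma\}.
\]
\item[(c)] If $P = \{x\}$, then $\Phi(P, 1) \le c v_x$.
\end{enumerate}
\label{lemma:basic}
\end{lemma}

\begin{proof}
For (a), subtract $a$ from $\lambda$ as well, and note that $f_{\lambda - a}(v - a) = f_\lambda(v) - \delta a$. For (b), use the threshold $\max\{\lambda, \sigma\}$ in the definition. This changes no $f_\lambda(v_x)$, since $v_x \ge \sigma$. Also $\sigma + \theta_x(v_x - \sigma) \ge \theta_x v_x$, since $\theta_x \le 1$. For (c), we have $\sigma = v_x \le \lambda$, so the expression is at most $(c v_x - \lambda) + \lambda$.
\end{proof}


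\subsubsection*{Packet arrivals.}

\begin{lemma}
Let $P^+$ be the list obtained from $P$ by inserting one packet $p$. Then $\Phi(P^+, b) \ge \Phi(P, b)$ for $0 \le b \le |P|$, and $\Phi(P^+, b + 1) \ge \Phi(P, b) + v_p$ for $0 \le b < |P|$.
\label{lemma:arrival}
\end{lemma}

\begin{proof}
Let $\sigma = \sigma(P)$, and let $(\lambda, X)$ attain $\Phi(P, b)$. If $v_p \le \sigma$, then $P^+ = P$. Using the same pair for $b + 1$ adds $\lambda \ge \sigma \ge v_p$.

Otherwise, $p$ replaces an item $e$ of value $\sigma$. We may assume that $e \notin X$, because its term $\sigma$ is at most $\lambda$. The new floor $\sigma^+$ is at least $\sigma$. For $P^+$, use the set $X$ and the threshold $\max\{\lambda, \sigma^+\}$. On the values in $P^+$, this threshold gives the same function $f$ as $\lambda$ does. So the first sum in the definition grows by $f_\lambda(v_p) - f_\lambda(\sigma) \ge \delta (v_p - \sigma)$, and no other term decreases. This proves the first inequality. For the second, add $p$ to $X$. Since $p$ is cold, its term is at least $\sigma + 2\gamma (v_p - \sigma)$. As $\delta + 2\gamma = 1$, the total increase is at least $v_p$.
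\end{proof}


\subsubsection*{Splitting a list.}

The next lemma is the core of the proof. It shows that one list of proxies works for every set of proxies that may be played, and for every way in which the adversary may divide the steps that it owes between $[t, D']$ and $[D' + 1, D]$.

\begin{lemma}
Consider a call with $t < D$. Let $P$ be its list after line~1, and let $Q$ and $Z$ be the lists of lines 6 and~7, with $m = |Q|$ and $k = |Z|$. Let $S \subseteq P$ be the set of offered items whose proxies are played. For all integers $0 \le b' \le m$ and $0 \le b'' \le k$,
\begin{equation}
\Phi(P, b' + b'') \le \Phi(Q, b') + \Phi(Z, b'') + c \sum_{x \in S} (v_x - v_{x'}).
\label{eq:split}
\end{equation}
\label{lemma:split}
\end{lemma}

\begin{proof}
Let $b = b' + b''$. All values in $P$, $Q$ and $Z$ are at least $\sigma(P)$. By Lemma~\ref{lemma:basic}(a), subtracting $\sigma(P)$ from all of them changes both sides of~\eqref{eq:split} by the same amount. So we assume that $\sigma(P) = 0$, and thus $u_x = v_x$ for $x \in P$.

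For $x \in P \cup Q$, write $w_x = \theta_x v_x$. For $x \in P$, we have $w_x = w^-_x$ if $x$ is ever played, and $w_x = w^+_x$ otherwise. In particular,
\begin{equation}
\gamma v_x \le w^-_x \le w_x \le w^+_x \le \kappa_x \le v_x \quad \text{for } x \in P,
\qquad \qquad w_x = w^-_x \quad \text{for } x \in S.
\label{eq:chain}
\end{equation}

Let $(\lambda, X)$ attain $\Phi(P, b)$. We may assume that $w_x > \lambda$ for all $x \in X$, since any other item can be removed from $X$ without loss. Then
\begin{equation}
\Phi(P, b) = \sum_{x \in P} f_\lambda(v_x) + \sum_{x \in X} w_x + (b - |X|) \lambda.
\label{eq:lhs}
\end{equation}
Let $R$ be the set of the $k$ reserved items, and let $N$ be the set of the $k$ items that are not offered. We distinguish two cases, and in each we choose a threshold $\lambda'$ for $Q$.
\begin{itemize}
\item \emph{Case A:} $|X \cap N| > b''$. Let $\lambda' = \max_{y \in N} \kappa_y$. Every $y \in X \cap N$ has $\lambda < w_y \le \lambda'$, and hence $\lambda < \lambda'$. Every offered item $x$ has $\kappa_x \ge \lambda'$.
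\item \emph{Case B:} $|X \cap N| \le b''$. Let $\lambda' = \lambda$.
\end{itemize}

\paragraph{What the right-hand side provides}
For $x \in R$, define its \emph{holder} as $h(x) = x^*$ if $x \in S$, and $h(x) = x$ otherwise. The holders are $k$ distinct items of $P \setminus S$, while $Z$ consists of the $k$ most valuable items of $P \setminus S$. For every $Y \subseteq P \setminus S$ with $|Y| \le b''$, we therefore have
\begin{equation}
\Phi(Z, b'') \ge \sum_{x \in R} f_\lambda(v_{h(x)}) + \sum_{y \in Y} w_y + (b'' - |Y|) \lambda.
\label{eq:outer}
\end{equation}
To see this, apply Lemma~\ref{lemma:basic}(b) to $Z$ with the set $Y \cap Z$. Then use that $f_\lambda$ is increasing, and that each $y \in Y \setminus Z$ has $w_y \le v_y \le \sigma(Z)$. By the same lemma, for every $Y' \subseteq Q$ with $|Y'| \le b'$,
\begin{equation}
\Phi(Q, b') \ge \sum_{q \in Q} f_{\lambda'}(v_q) + \sum_{q \in Y'} w_q + (b' - |Y'|) \lambda'.
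\label{eq:inner}
\end{equation}

Define the \emph{balance} of a reserved item $x$ as
\[
B_x = \begin{cases}
0 & \text{if $x$ is not offered,} \\
f_{\lambda'}(v_{x'}) - f_\lambda(v_{x^*}) & \text{if $x$ is offered and $x \notin S$,} \\
\max\{v_x, \lambda\} - \max\{v_{x'}, \lambda'\} & \text{if $x \in S$.}
\end{cases}
\]
Then
\begin{equation}
\sum_{q \in Q} f_{\lambda'}(v_q) + \sum_{x \in R} f_\lambda(v_{h(x)}) + c \sum_{x \in S} (v_x - v_{x'})
= \sum_{x \in P} f_\lambda(v_x) + \sum_{x \in R} B_x.
\label{eq:identity}
\end{equation}
Indeed, $P$ is partitioned into the offered unreserved items, the reserved items that are not offered, and the pairs $\{x, x^*\}$. An item of the first type has $v_{x'} = v_x$ and $f_{\lambda'}(v_x) = f_\lambda(v_x)$, because either $\lambda' = \lambda$ or $v_x \ge \lambda' > \lambda$. An item of the second type is its own holder. A pair contributes equally to both sides by the definitions of $B_x$ and $f$.

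Call $\lambda'$ and the numbers $w_q$ with $q \in Q$ \emph{inner terms}. Call $\lambda$ and the numbers $w_y$ with $y \in P \setminus S$ \emph{outer terms}. By~\eqref{eq:lhs}--\eqref{eq:identity}, it suffices to pay $\sum_{x \in X} w_x + (b - |X|) \lambda$ with the balances, $b'$ inner terms and $b''$ outer terms. The terms $\lambda'$ and $\lambda$ may be repeated. Each balance, and the term of each item, may be used only once.

\paragraph{Properties of the balances}
We claim the following.
\begin{enumerate}
\item[$P_1$.] $B_x \ge 0$ for every $x \in R$.
\item[$P_2$.] $B_x + \max\{\gamma v_{x^*}, \lambda'\} \ge w_x$ for every $x \in R \cap S$.
\item[$P_3$.] For every offered item $x$, the amount $w_x$ can be paid with the single inner term $\max\{w_{x'}, \lambda'\}$, together with $B_x$ if $x$ is reserved.
\end{enumerate}

Let $x$ be offered and unreserved. If $x'$ is played, then so is $x$, and $w_{x'} = w_x$. Otherwise, $w_{x'} = w^+_x \ge w_x$. So $P_3$ holds for $x$.

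Now let $x$ be offered and reserved. Write $y = x^*$ and $g = v_{x'} = w^+_x / c + \gamma v_y$. As $x$ is offered and $y$ is not, $w^+_x = \kappa_x \ge \kappa_y = v_y$. From $1/c + \gamma = 1$, $c\gamma = \delta$ and~\eqref{eq:wfacts}, we get
\begin{equation}
v_y \le g \le w^+_x \le v_x, \qquad c g = w^+_x + \delta v_y, \qquad v_x - g = w^-_x - \gamma v_y.
\label{eq:g}
\end{equation}
In Case A, we also have $\lambda' \le \kappa_x = w^+_x$.

\begin{itemize}
\item Assume $x \notin S$. The hot proxy $x'$ is never played, so $w_{x'} = g$. Since $f_\lambda(v_y) \le \delta v_y$, \eqref{eq:g} gives
\[
B_x \ge c g - \max\{g, \lambda'\} - \delta v_y = w^+_x - \max\{g, \lambda'\}.
\]
This proves $P_3$. It also proves $P_1$ in Case A. In Case B, $B_x = f_\lambda(g) - f_\lambda(v_y) \ge 0$ because $g \ge v_y$.

\item Assume $x \in S$. Then $P_1$ follows from $v_x \ge \max\{g, \lambda'\}$ in Case A, and from $v_x \ge g$ and $\lambda' = \lambda$ in Case B. If $g \ge \lambda'$, then $B_x \ge v_x - g = w_x - \gamma v_y$. If $g < \lambda'$, then $B_x \ge v_x - \lambda' \ge w_x - \lambda'$. This proves $P_2$. Since $w_{x'} = \gamma g \ge \gamma v_y$, $P_2$ implies $P_3$.
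\end{itemize}

It remains to pay $w_x$ for every $x \in X$, using exactly one term per item, at most $b'$ inner terms and at most $b''$ outer terms. The other $b - |X|$ terms can then be taken to be $\lambda$ or $\lambda' \ge \lambda$, and the unused balances are nonnegative by $P_1$.

\paragraph{Payments in Case A}
Choose $b''$ items of $X \cap N$, and pay for each with its own outer term. At most $b'$ items of $X$ remain. For a remaining item in $N$, use the inner term $\lambda'$. For a remaining offered item, use $P_3$.

\paragraph{Payments in Case B}
The \emph{unit} of a reserved item $z$ is $\{z, z^*\}$ if $z$ is offered, and $\{z\}$ otherwise. The $k$ units are disjoint, and each contains exactly one of the $k$ items of $N$. Hence exactly $k - |X \cap N|$ units contain no item of $X \cap N$. Call such a unit \emph{busy} if its reserved item is in $X$, and \emph{free} otherwise. A free unit is disjoint from $X$.

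For the reserved item $z$ of a busy or free unit, let
\[
E_z = B_z + \max\{w_{h(z)}, \lambda\}.
\]
This amount uses the balance of $z$ and one outer term. It satisfies
\begin{equation}
E_z \ge \max\{w_z, \lambda\} \ge w^-_z.
\label{eq:E}
\end{equation}
For $z \notin S$, this follows from $P_1$ and $h(z) = z$. For $z \in S$, it follows from $P_1$, $P_2$ and $w_{z^*} \ge \gamma v_{z^*}$.

Order $X$ as follows: first the items of $X \cap N$, then the reserved items of the busy units, and then the rest, which we call \emph{extra} items. Let $X''$ consist of the first $\min\{|X|, b''\}$ items in this order. Then $X \cap N \subseteq X''$. So $X \setminus X''$ consists of at most $b'$ items, all of them offered, and we pay for them by $P_3$.

If $X''$ contains an extra item, then it contains the reserved items of all busy units. Since $|X''| \le k$, the number of extra items in $X''$ is at most the number of free units. Assign to each of them its own free unit. We now pay for each $x \in X''$ with one outer term.
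\begin{enumerate}
\item Assume $x \notin S$. We use its own outer term $w_x$.

\item Assume $x \in S$ is not extra. Then $x$ is the reserved item of a busy unit. We use $E_x$, which suffices by~\eqref{eq:E}.

\item Assume $x \in S$ is extra and unreserved. Let $z$ be the reserved item of the free unit assigned to $x$. By line~1 of \Split\ and~\eqref{eq:E}, $w_x = w^-_x \le w^-_z \le E_z$. We use $E_z$.

\item Assume $x \in S$ is extra and reserved, and let $z$ be as above. The partner $x^*$ is unreserved, so $\gamma v_{x^*} \le w^-_{x^*} \le w^-_z \le E_z$. Also $\lambda' = \lambda \le E_z$. By $P_2$, $w_x \le B_x + E_z$, and we use this amount.
\end{enumerate}

Nothing is used twice. The items whose outer terms are used in the first case belong to $X$, and each pays for itself. In the other three cases they are holders of distinct units, and they do not belong to $X$. The balance of an item of $X$ is used only to pay for that item. The balance of the reserved item of a free unit is used only for the extra item assigned to that unit. This proves~\eqref{eq:split}.
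\end{proof}


\subsubsection*{Packet deliveries.}

For a call $C = \Nest(t, D, P)$, let $W(C)$ be the total value of the items of its input list $P$ that are played, plus the total value of the packets of $J(t, D)$ that are sent. Here a proxy in $P$ counts with its own value.

\begin{lemma}
Let $C = \Nest(t, D, P)$ be a call. Consider any schedule of packets from $J(t, D)$. If its gain is $G$ and it leaves exactly $b$ steps of $[t, D]$ idle, then
\[
G + \Phi(P, b) \le c \, W(C).
\]
\label{lemma:main}
\end{lemma}

\begin{proof}
We use induction on $D - t$. Let the schedule contain $j$ packets with window exactly $[t, D]$, and let $G_0$ be their total value. Note that $b + j \le |P|$. Let $P^+$ be the list after line~1. Apply Lemma~\ref{lemma:arrival} to each insertion, using the second inequality for these $j$ packets and the first one for all others. We obtain
\begin{equation}
G_0 + \Phi(P, b) \le \Phi(P^+, b + j).
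\label{eq:afterarrivals}
\end{equation}

If $t = D$, then $G = G_0$ and $b + j = 1$. The only item $x$ of $P^+$ is played, so $W(C) = v_x$. The claim follows from Lemma~\ref{lemma:basic}(c).

Let $t < D$, and let $C'$ and $C''$ be the calls in lines 6 and~8. Remove the $j$ packets from the schedule. By Lemma~\ref{lemma:valid}, what remains is a schedule of packets from $J(t, D')$ and a schedule of packets from $J(D' + 1, D)$. Let their gains be $G'$ and $G''$, and let them leave $b'$ steps of $[t, D']$ and $b''$ steps of $[D' + 1, D]$ idle. Then $G = G_0 + G' + G''$ and $b + j = b' + b''$.

The played items of $P^+$ are the items of $S$ and the played items of $Z$. The played items of $Q$ are the proxies of the items of $S$. Items dropped in line~1 are never played. Therefore
\[
W(C) = W(C') + W(C'') + \sum_{x \in S} (v_x - v_{x'}).
\]
By~\eqref{eq:afterarrivals}, Lemma~\ref{lemma:split}, and the induction hypothesis for $C'$ and $C''$,
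\[
G + \Phi(P, b) \le \bigl(G' + \Phi(Q, b')\bigr) + \bigl(G'' + \Phi(Z, b'')\bigr) + c \sum_{x \in S} (v_x - v_{x'}) \le c \, W(C). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:ub}]
By Lemma~\ref{lemma:valid}, an optimal schedule splits into schedules of the sets $J(t, D)$ of the root calls. The list $P$ of a root call $C$ consists of dummies. Hence $W(C)$ is the gain of \Nest\ in $[t, D]$, and $\Phi(P, b) \ge 0$, as the choice $\lambda = 0$, $X = \emptyset$ shows. By Lemma~\ref{lemma:main}, the optimal schedule gains at most $c \, W(C)$ in $[t, D]$. Summing over the root calls proves the theorem.
\end{proof}


\subsection{The laminar setting: the lower bound}

The following two-step example is due to Kesselman et al.~\cite{KesselmanLMPSS04}. We repeat it to show that it is laminar.

\begin{theorem}
No deterministic online algorithm has a competitive ratio smaller than $\sqrt{2}$ for the laminar setting. Hence \Nest\ is optimal among deterministic algorithms for this setting.
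\label{theorem:lb}
\end{theorem}

\begin{proof}
In step $1$, release a packet of value $1$ with window $[1, 1]$ and a packet of value $1 + \sqrt{2}$ with window $[1, 2]$. If the algorithm does not send the first packet, release nothing more. The ratio is then at least $(2 + \sqrt{2}) / (1 + \sqrt{2}) = \sqrt{2}$. If it sends the first packet, release a packet of value $1 + \sqrt{2}$ with window $[2, 2]$. The ratio is then at least $(2 + 2\sqrt{2}) / (2 + \sqrt{2}) = \sqrt{2}$. Any two of the three windows are nested or disjoint.
\end{proof}


\subsection{The anti-agreeable deadline setting}

The example above contains two disjoint windows. When all windows are nested, the following memoryless rule loses nothing. In step $t$, let $A$ be the set of pending packets, and stay idle if $A$ is empty. Otherwise, let $D$ be the smallest deadline in $A$. Let $F$ be a most valuable subset of $A$ that can be scheduled in the steps after $D$. Send a most valuable packet of $A \setminus F$. This set is nonempty, because it contains a packet with deadline $D$.

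\begin{theorem}
This rule is $1$-competitive for the anti-agreeable deadline setting.
\label{theorem:anti}
\end{theorem}

\begin{proof}
Assume inductively that some optimal schedule agrees with the rule before step $t$. We modify it so that it also agrees in step $t$. There is nothing to do if $A$ is empty.

A packet released after $t$ has deadline at most $D$, so such packets occupy only steps in $[t + 1, D]$. Let $j \ge 1$ be the number of steps of $[t, D]$ that they do not occupy. Step $t$ is one of these steps, and every packet of $A$ can be sent in any of them. Let $T$ be the set of packets of $A$ that the optimal schedule sends. Let $T^*$ consist of $F$ and the $j$ most valuable packets of $A \setminus F$, or all of them if there are fewer than $j$. We can replace $T$ by $T^*$ in the schedule, with the packet chosen by the rule in step $t$.

It remains to compare their values. The subsets of $A$ that can be scheduled after $D$ are the independent sets of a transversal matroid. For $a > 0$, let $A_a = \{p \in A : v_p \ge a\}$. A maximum-value independent set satisfies $|F \cap A_a| = \operatorname{rank}(A_a)$ for every $a > 0$, by the optimality of the greedy algorithm for matroids. At most $j$ packets of $T$ are sent by step $D$. Therefore
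\[
|T \cap A_a| \le \min\{|A_a|, \ \operatorname{rank}(A_a) + j\} = |T^* \cap A_a|.
\]
Integrating over $a$ shows that $T^*$ is at least as valuable as $T$. So the modified schedule is optimal.
\end{proof}


\end{document}
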